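# The exact size of high-dimensional lunches plus the design of optimal evolution strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper computes the performance of the optimal optimization algorithm for isotropic Gaussian random fields in high dimension, and attains it with fast algorithms.

Auger and Teytaud showed that continuous domains offer free lunches, and that the best algorithm for a given prior and budget solves a Bellman recursion. We find the value of this recursion when the dimension $d$ tends to infinity and the budget is $\alpha d$ evaluations. For exact evaluations, and for a class of priors containing the squared-exponential kernel and random quadratics, it is given by a one-dimensional variational formula. It is attained by an evolution strategy that uses only ranks and builds no model. On random quadratics we deduce the exact optimal convergence rate. For large condition numbers, it is twice the rate guaranteed by conjugate gradients with finite differences.

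For noisy evaluations we treat every isotropic prior, including the Matérn kernels. The recursion then reduces to a deterministic design problem that does not involve $d$, and polynomial-time algorithms come arbitrarily close to optimality.

**Key words:** Free Lunch, Expensive Optimization, Dynamic Programming, Gaussian Random Fields, Evolution Strategies, Complexity.

## 1 Introduction

When a fitness function is expensive, an optimizer is judged by what it achieves with a fixed number of evaluations. For a uniformly random fitness on a finite domain, all optimizers achieve the same [20]. Auger and Teytaud [3] showed that this fails on continuous domains, because a measurable random fitness must have correlations (see also [1]).

They then asked how to exploit these correlations optimally. For a given prior and a budget of $N$ evaluations, Bellman's recursion defines an optimal algorithm, which conditions on the whole archive and plans over all futures. They approximated its comparison-based version by tree search, with $N=d+4$ in dimension $d\le4$.

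Two questions remain. What does the optimal algorithm achieve, and can a cheap algorithm achieve as much? The recursion is regarded as intractable even for Gaussian priors [10]. Methods such as EGO [13] replace it by a one-step rule, and general bounds on its value give only orders of magnitude [11].

We answer both questions when $d\to\infty$ and $N/d\to\alpha$. For example, take a centered Gaussian fitness on the unit ball with covariance $\xi(\langle x,y\rangle)/d$. The best expected fitness over all algorithms converges to
$$\sup_q\int_0^\alpha\sqrt{q'(t)\,\big[\xi'(q(t))-\xi'(q(t-1))\big]}\;dt .$$
Here $q:[0,\alpha]\to[0,1]$ is nondecreasing, and the delayed term is omitted for $t<1$. The function $q$ is the step-size schedule of a rank-based evolution strategy that attains the corresponding integral.

The closest earlier results concern methods that use full gradients or Hessians. For spin glasses, Subag [17] and El Alaoui, Montanari and Sellke [9] designed algorithms with orthogonal steps, and Huang and Sellke [12] proved their limiting value optimal among Lipschitz algorithms. Benning and Döring [4] computed the performance of any given gradient-span algorithm on isotropic fields. Optimal first-order methods are known for some estimation problems [7] and for random quadratics [15]. For exact function values, Dorn et al. [8] recently obtained order-of-magnitude lower bounds from random quadratics. In the present paper, evaluations are counted one by one and constants are exact. The competing algorithms are arbitrary and may adapt after every evaluation.

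Several tools are borrowed. Orthogonal steps come from [9, 17], and Gaussian conditioning along a trajectory from [6]. Step 1 of Lemma 2.2 is a variant of the pinning lemma [14, 16]. Our evolution strategy uses weights equivalent to Arnold's [2], and orthogonal mutations as in [19].

Section 2 sets up the problem and bounds the gain of an arbitrary algorithm. Section 3 treats exact evaluations and Section 4 noisy ones. Section 5 gives closed forms for small budgets and the optimal rate on quadratics.

## 2 Preliminaries on isotropic random fitness functions

### 2.1 Priors and algorithms

We maximize over the closed unit ball of $\mathbb R^d$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{op}$ the operator norm.

**Definition 2.1** (Isotropic prior)**.** Let $c_0,c_1,\dots$ map $[0,1]$ to a separable Hilbert space. Assume that $r\mapsto(c_p(r))_p$ is continuous in $\ell^2$ norm and that $c_p(0)=0$ for $p\ge1$. Put
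$$\Phi(x)=\bigoplus_{p\ge0}c_p(|x|)\otimes(x/|x|)^{\otimes p},\qquad K(r,r',t)=\sum_{p\ge0}\langle c_p(r),c_p(r')\rangle\Big(\frac t{rr'}\Big)^p .$$
An *isotropic prior* is a Gaussian field $f$ with continuous paths, continuous mean $\mu(|x|)$, and covariance
$$\langle\Phi(x),\Phi(y)\rangle/d=K(|x|,|y|,\langle x,y\rangle)/d .$$
The functions $\mu$ and $K$ do not depend on $d$. The prior is *factorized* if $K(r,r',t)=\rho(r)\rho(r')\xi(t)$, where $\rho>0$ is continuous and $\xi$ is a nonconstant power series with nonnegative coefficients and radius of convergence larger than 1.

This is the general form of a continuous rotation-invariant covariance valid in all dimensions [5]. The squared-exponential kernel $e^{-|x-y|^2/2\ell^2}$ is factorized. The Matérn kernels are mixtures of these, so they are isotropic. When $\mu=0$, the factor $1/d$ is only a choice of unit.

The map $\Phi$ is bounded and uniformly continuous, with a modulus independent of $d$. By compactness,
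$$t_P:=\sup_r\Big(\sum_{p>P}|c_p(r)|^2\Big)^{1/2}\longrightarrow0\quad\text{as }P\to\infty .$$

An evaluation at $x$ returns $f(x)$ plus independent Gaussian noise of variance $\sigma^2/d$, with $\sigma\ge0$. An *algorithm* is any measurable rule, with an independent random seed, that makes $N$ adaptive evaluations and outputs a point $X$. The value of Bellman's recursion is
$$V_d(N)=\sup_{\text{algorithms}}\mathbb Ef(X).$$
Throughout, $N/d\to\alpha\in(0,\infty)$.

Write $f(x)=\mu(|x|)+G(\Phi(x))/\sqrt d$, where $G$ is a standard Gaussian linear functional on a Hilbert space. The $i$-th evaluation, at a point $p_i$, reveals $G(\Phi(p_i)+\sigma\nu_i)$. Here the $\nu_i$ are orthonormal and orthogonal to all values of $\Phi$.

Orthonormalize the measured vectors into $e_1,\dots,e_N$, replacing redundant measurements by dummy ones. Given the seed and the earlier answers, $e_i$ is determined and $g_i=G(e_i)$ is standard normal. After the last answer, $G$ is still standard on the orthogonal complement of the $e_i$. Hence
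$$\mathbb Ef(X)=\mathbb E\mu(|X|)+\mathbb E\langle h,\Phi(X)\rangle,\qquad h=\frac1{\sqrt d}\sum_ig_ie_i,\qquad\mathbb E|h|^2=\frac Nd. \tag{1}$$

### 2.2 The gain of an arbitrary algorithm

Fix $\varepsilon>0$, and choose $P$ with $t_P\le\varepsilon$. Round the radius of $X$ to a sufficiently fine finite subset of $(0,1]$, and call the result $r=|X|$. Then replace $\Phi(X)$ by $\varphi(X)$, where
$$\varphi(x)=\bigoplus_{p\le P}c_p(r)\otimes(x/r)^{\otimes p}.$$
By (1), these changes cost $O(\varepsilon)$, with a constant depending only on $\alpha$.

Let $T(x)$ be the derivative of the polynomial map $\varphi$. For a polynomial $\psi$ depending on $r$,
$$\langle\varphi(x),\varphi(y)\rangle=\psi(\langle x,y\rangle),\qquad T(x)^*T(y)=\psi'(\langle x,y\rangle)I+\psi''(\langle x,y\rangle)\,yx^{\mathsf T}. \tag{2}$$

Next fix a large integer $m$. Cut the evaluations into *stages* $0,\dots,L-1$ of $\lambda=\lfloor d/m\rfloor$ evaluations each, where $L=\lfloor\alpha m\rfloor+1$. Add ignored evaluations to fill the last stage. Let $\mathcal F_l$ be generated by the seed and the answers before stage $l$, and let $\Pi_l$ be the projection onto the span of the corresponding $e_i$.

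Constants $C$ may depend on the prior, $\alpha$ and $\varepsilon$, but not on $m$ or $d$. The symbol $o(\cdot)$ refers to $d\to\infty$, in probability for random quantities.

**Lemma 2.2** (Linearization)**.** *For any sequence of algorithms there is a random variable $J$, which determines $r$, such that*
$$x_l=\mathbb E[X\mid\mathcal F_l,J],\qquad\Delta_l=x_{l+1}-x_l,\qquad a_l=\tfrac1d\|(\Pi_{l+1}-\Pi_l)T(X)\|^2$$
*have the following properties.*

*(a) $\mathbb E\|\mathrm{Cov}(X\mid\mathcal F_l,J)\|_{op}\to0$ for each $l$.*

*(b) $\mathbb E\|\Pi_l(T(X)-T(x_l))\|^2=o(d)$ for each $l$.*

*(c) $\mathbb Ef(X)\le\mathbb E\big[\mu(r)+\sum_{l<L-2}|\Delta_l|\sqrt{a_l}\,\big]+O(\varepsilon)+C/\sqrt m+o(1)$.*

Informally, $a_l$ is the amount of gradient variance discovered in stage $l$, and $|\Delta_l|$ is the distance the algorithm moves in response. Note that $a_l\le C/m$. By (a), the vectors $x_0,\Delta_0,\dots,\Delta_{L-1}$ have pairwise inner products $o(1)$. Their sum is $X$.

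*Proof.* **Step 1: choosing $J$.** Start with $J=r$. Suppose that the expectation in (a) exceeds $\delta$ for some $l$. Let $u$ be a top unit eigenvector of the conditional covariance, and append the sign of $\langle u,X-x_l\rangle$ to $J$. The new conditional mean $x_l'$ satisfies
$$\mathbb E|x_l'-x_l|\ge\mathbb E|\langle u,X-x_l\rangle|\ge\delta/2 .$$
So $\sum_l\mathbb E|x_l|^2$ grows by at least $\delta^2/4$. This can happen at most $4(L+1)/\delta^2$ times.

Letting $\delta\to0$ slowly with $d$ gives (a), with $J$ taking at most $\log d$ values. On the event $\{J=j\}$, the vector $x_l$ equals an $\mathcal F_l$-measurable point $x_l^j$ of the ball.

**Step 2: proof of (b).** Let $X'$ be a conditionally independent copy of $X$ given $(\mathcal F_l,J)$. By (a), both $\langle X,X'\rangle-|x_l|^2$ and $\langle X,x_l\rangle-|x_l|^2$ tend to zero in $L^2$. Expanding the square with (2) gives
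$$\mathbb E\,\big|\mathbb E[\varphi(X)\mid\mathcal F_l,J]-\varphi(x_l)\big|^2\to0. \tag{3}$$
Put $D=T(X)-T(x_l)$ and $D'=T(X')-T(x_l)$. By (2), $D^*D'$ is $o(1)\cdot I$ plus a bounded operator of rank at most four. Thus $\mathbb E\|D^*D'\|^2=o(d)$. By Cauchy–Schwarz,
$$\mathbb E\|\Pi_lD\|^2=\mathbb E\operatorname{tr}\big(\Pi_l\,\mathbb E[DD^*\mid\mathcal F_l,J]\big)\le\big(L\lambda\;\mathbb E\|D^*D'\|^2\big)^{1/2}=o(d).$$

**Step 3: Taylor expansion.** Let $h_l$ be the part of $h$ coming from stage $l$. It is $\mathcal F_{l+1}$-measurable, and $|h_l|\to m^{-1/2}$ in $L^2$. By (3),
$$\mathbb E\langle h_l,\varphi(X)\rangle=\mathbb E\langle h_l,\varphi(x_{l+1})\rangle+o(1).$$
Now $\varphi(x_{l+1})=\varphi(x_l)+T(x_l)\Delta_l$, up to an error of norm at most $C|\Delta_l|^2$. Since $\sum_l\mathbb E|\Delta_l|^2\le1$, these errors contribute at most $C/\sqrt m+o(1)$ in total.

For each $j$, Bessel's inequality gives $\mathbb E\langle h_l,\varphi(x_l^j)\rangle^2\le C/d$. As there are at most $\log d$ values of $j$, the terms $\varphi(x_l)$ contribute $o(1)$. What remains is at most
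$$\sum_l\mathbb E\,|\Delta_l|\,|T(x_l)^*h_l| .$$

**Step 4: concentration.** Fix $l$ and $j$. For $i$ in stage $l$, put $b_i=T(x_l^j)^*e_i$. Let $W_i$ be the partial sums of the $g_ib_i$ within the stage, and let $W$ be the full sum. Then
$$|W|^2-\sum_i|b_i|^2=\sum_i(g_i^2-1)|b_i|^2+2\sum_ig_i\langle W_{i-1},b_i\rangle .$$
The first martingale has variance $O(d)$. The second has variance $4\sum_i\mathbb E\langle W_{i-1},b_i\rangle^2$.

To bound the latter, cut the stage into $O(\sqrt d)$ runs of length at most $\sqrt d$. Write $W_{i-1}$ as its value at the start of the run plus a remainder. By Bessel's inequality, the starting value contributes $O(d)$ per run. The remainder contributes $O(\sqrt d)$ per index. The variance is therefore $O(d^{3/2})$.

Summing over the values of $j$, we obtain, in $L^2$,
$$|T(x_l)^*h_l|^2=\tfrac1d\|(\Pi_{l+1}-\Pi_l)T(x_l)\|^2+o(1).$$
Replacing $T(x_l)$ by $T(x_{l+1})$ changes the square root of the right-hand side by at most $C|\Delta_l|/\sqrt m$. Replacing $T(x_{l+1})$ by $T(X)$ changes it by $o(1)$, by (b). Finally, dropping the last two stages costs at most $C/\sqrt m$. This proves (c). □

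## 3 Exact lunches

In this section $\sigma=0$ and the prior is factorized. For $s\in[0,1]$, define
$$v(\alpha,s)=\sup_q\int_0^\alpha\sqrt{q'(t)\,\big[\xi'(q(t))-\xi'(q(t-1))\big]}\;dt. \tag{4}$$
The supremum is over nondecreasing $q:[0,\alpha]\to[0,s]$, and $q'$ is the almost-everywhere derivative. Here and below, terms with a negative time or index are zero.

**The evolution strategy.** Its parameters are an integer $m$, numbers $0<q_0<\dots<q_L\le1$, and a small mutation size $\tau$. Among the first $d-1$ coordinates, choose $m$ disjoint blocks of size $\lfloor(d-1)/m\rfloor$. Start at $x_0=(0,\dots,0,\sqrt{q_0})$. For $l=0,\dots,L-1$:

1. Let $\Lambda_l$ be the space of vectors supported on block $l \bmod m$ and orthogonal to all earlier steps. Draw a uniformly random orthonormal basis $u_1,\dots,u_k$ of $\Lambda_l$.
2. Rank the offspring $x_l+\tau u_i$ from worst to best. Let $s_i$ be the standard normal quantile of $\mathrm{rank}_i/(k+1)$.
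3. Rescale $\sum_is_iu_i$ to a step $z_l$ of length $\sqrt{q_{l+1}-q_l}$, and set $x_{l+1}=x_l+z_l$.

The output is $x_L$. The prior enters only through the step lengths.

**Theorem 3.1** (Optimality of an evolution strategy)**.** *For a factorized prior and exact evaluations,*
$$\lim_{d\to\infty}V_d(N)=V(\alpha):=\sup_{0\le r\le1}\big[\mu(r)+\rho(r)\,v(\alpha,r^2)\big].$$
*For every $\delta>0$, there are $m$ and $(q_l)$, independent of $d$, such that the strategy above uses at most $N$ evaluations and has expected fitness at least $V(\alpha)-\delta$. This holds for all large $d$, with $\tau=\tau_d$ small enough.*

The upper bound uses only that the $e_i$ are orthonormal and determined by the past. It therefore also holds if evaluations are replaced by arbitrary linear measurements, such as directional derivatives. The proof uses Lemmas 3.2 and 3.3, which follow it.

*Proof of Theorem 3.1.* **Step 1: old measurements become stale.** Apply Lemma 2.2 to any sequence of algorithms. Here $\psi'\le\rho(r)^2\xi'$ on $[0,1]$. Put
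$$A_l=\rho(r)^{-2}(a_0+\dots+a_{l-1})=\frac{\|\Pi_lT(X)\|^2}{\rho(r)^2d}.$$
Fix $l$. The ranges of $T(X)^*(\Pi_l-\Pi_{l-i})$ increase with $i$ and have dimension at most $i\lambda$. So there are mutually orthogonal $\lambda$-dimensional subspaces $U_0,\dots,U_{m-1}$ of $\mathbb R^d$ such that the $i$-th range lies in $U_0\oplus\dots\oplus U_{i-1}$.

On $U_i$ we then have $\Pi_lT(X)=\Pi_{l-i}T(X)$. This restriction vanishes if $i\ge l$. Otherwise, by Lemma 2.2(b) and (2), its squared norm is at most
$$\lambda\,\rho(r)^2\,\xi'(|x_{l-i}|^2)+o(d).$$
Fewer than $m$ dimensions lie outside the $U_i$. Therefore
$$A_l\le\frac1m\sum_{0\le i<\min(m,l)}\xi'(|x_{l-i}|^2)+o(1). \tag{5}$$

**Step 2: the upper bound.** Let $q_l$ be proportional to $|x_0|^2+\sum_{j<l}|\Delta_j|^2$, normalized so that $q_L=r^2$. By asymptotic orthogonality, $q_l=|x_l|^2+o(1)$ and $q_{l+1}-q_l=|\Delta_l|^2+o(1)$. Interpolate linearly with $q(l/m)=q_l$ and $A(l/m)=A_l$. Then
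$$\sum_{l<L-2}|\Delta_l|\sqrt{a_l}\le\rho(r)\int_0^\alpha\sqrt{q'A'}+o(1).$$
By (5), with probability tending to one,
$$A(t)\le\int_{t-1}^t\xi'(q(u))\,du+C/m\qquad\text{for all }t\le\alpha .$$
Replacing $A$ by $(A-C/m)_+$ lowers $\int\sqrt{q'A'}$ by at most $\sqrt{C/m}$, by Cauchy–Schwarz. Lemma 3.2 bounds the remaining integral by $v(\alpha,r^2)$. Lemma 2.2(c) now gives
$$\limsup_dV_d(N)\le V(\alpha)+O(\varepsilon)+C/\sqrt m .$$
Let $m\to\infty$, and then $\varepsilon\to0$.

**Step 3: attainment.** By continuity of $\mu$, it suffices to consider $r>0$. Take $q$ admissible in (4) for $s=r^2$. Put $L=\lceil\alpha m\rceil-1$, $q_l=q(l/m)$ for $l<L$, and $q_L=r^2$.

By Fatou's lemma, the sum in Lemma 3.3 has lower limit at least the integral in (4) as $m\to\infty$. An arbitrarily small perturbation makes the $q_l$ positive and strictly increasing. Since $L/m<\alpha$, the budget is respected for large $d$. Lemma 3.3 concludes the proof. □

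The first lemma says that nothing is gained by postponing the use of information.

**Lemma 3.2.** *Let $q:[0,\alpha]\to[0,s]$ and $A:[0,\alpha]\to\mathbb R$ be continuous, piecewise linear and nondecreasing, with $A(0)=0$. Suppose that*
$$A(t)\le\mathcal A[q](t):=\int_{t-1}^t\xi'(q(u))\,du\qquad\text{for all }t .$$
*Then $\int_0^\alpha\sqrt{q'A'}\le v(\alpha,s)$.*

*Proof.* For $a\ge0$, put $\Gamma(a)=q(\max\{t\le\alpha:A(t)\le a\})$. This function is nondecreasing and piecewise linear, with finitely many jumps. Moreover,
$$\int_0^{A(\alpha)}\sqrt{\Gamma'}=\int_0^\alpha\sqrt{q'A'} .$$

The nondecreasing functions $\tilde q$ with $q\le\tilde q\le s$ form a complete lattice. The map $\tilde q\mapsto\Gamma\circ\mathcal A[\tilde q]$ preserves order. By the hypothesis, it sends this lattice into itself. Every order-preserving self-map of a complete lattice has a fixed point [18]. Let $\tilde q$ be one, and put $\tilde A=\mathcal A[\tilde q]$.

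The function $\tilde A$ is Lipschitz and nondecreasing, with $\tilde A(0)=0$ and $\tilde A(\alpha)\ge A(\alpha)$. Its derivative is the bracket in (4) for $\tilde q$. Since $\tilde q=\Gamma\circ\tilde A$,
$$v(\alpha,s)\ge\int_0^\alpha\sqrt{\tilde q'\tilde A'}=\int_0^{\tilde A(\alpha)}\sqrt{\Gamma'}\ge\int_0^\alpha\sqrt{q'A'}.\qquad\square$$

**Lemma 3.3.** *If $\tau_d\to0$ fast enough, the expected fitness of the evolution strategy converges to*
$$\mu(\sqrt{q_L})+\rho(\sqrt{q_L})\sum_{l<L}\sqrt{(q_{l+1}-q_l)\,\frac{\xi'(q_l)-\xi'(q_{l-m})}m}.$$

*Proof.* **Step 1: ranks give the direction of the gradient.** Write $f=\mu+\rho f_0$, where $f_0=G(\varphi_0)/\sqrt d$ and $\langle\varphi_0(x),\varphi_0(y)\rangle=\xi(\langle x,y\rangle)$. All offspring of one generation have the same norm, so they are ranked by $f_0$.

Let $Y_l$ be the projection of $\nabla f_0(x_l)$ on $\Lambda_l$. For fixed $d$, the ranks converge almost surely to those of the $\langle Y_l,u_i\rangle$ as $\tau\to0$. We may therefore analyze the algorithm that observes $Y_l$ and uses these limiting ranks.

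In the random basis, the coordinates of $Y_l/|Y_l|$ are those of a normalized standard Gaussian vector. The empirical quantile function of a Gaussian sample converges in $L^2$ to the normal quantile function. Hence
$$z_l/|z_l|=Y_l/|Y_l|+o(1). \tag{6}$$

**Step 2: the new information.** Let $T_0$ be the derivative of $\varphi_0$. For $u\in\Lambda_l$, put $t_l(u)=(T_0(x_l)-T_0(x_{l-m}))u$. Such a vector $u$ is orthogonal to $x_0,\dots,x_l$. Also, $\langle x_i,x_j\rangle=q_{\min(i,j)}$.

By (2), with $\xi$ in place of $\psi$, the vector $t_l(u)$ is orthogonal to every earlier measured vector $T_0(x_j)u'$, where $u'\in\Lambda_j$. Indeed, either $u\perp u'$, or $j\le l-m$ and the two terms cancel. Similarly,
$$\langle t_l(u),t_l(u')\rangle=\gamma_l\langle u,u'\rangle,\qquad\langle t_l(u),\varphi_0(x_L)\rangle=\gamma_l\langle u,x_L\rangle, \tag{7}$$
where $\gamma_l=\xi'(q_l)-\xi'(q_{l-m})$.

Let $Z_l$ be $Y_l$ minus the projection of $Y_{l-m}$ on $\Lambda_l$. Then $\langle Z_l,u\rangle=G(t_l(u))/\sqrt d$. So, given the past, $Z_l$ is centered Gaussian on $\Lambda_l$ with covariance $\gamma_lI/d$. In particular, $|Z_l|^2\to\gamma_l/m$.

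**Step 3: the value.** By (7), the conditional mean of $f_0(x_L)$ given all observations is $\sum_l\langle Z_l,x_L\rangle$. Since $\Lambda_l\perp z_{l-m}$, equation (6) gives $Z_l=Y_l+o(1)$. By (6) again and the orthogonality of the steps,
$$\langle Z_l,x_L\rangle=|Z_l|\,|z_l|+o(1).$$
These variables are bounded in $L^2$, so their expectations converge. □

## 4 Noisy lunches

Now let $\sigma>0$, and let the prior be any isotropic prior. Small mutations are drowned in noise, so the sizes and relative positions of the mutations matter. We show that they can all be fixed before the first evaluation.

**Definition 4.1** (Scheme)**.** A *scheme* of length $n$ and width $b$ consists of:

- a finite-dimensional Euclidean space $E$ containing orthonormal vectors $\zeta_1,\dots,\zeta_n$;
- for each $i\le n$, a parent $y_i\in E$ orthogonal to $\zeta_i,\dots,\zeta_n$, a mutation $u_i\in\mathbb R^b$, and a unit vector $v_i\in\mathbb R^b$, with $r_i^2:=|y_i|^2+|u_i|^2\le1$;
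- an output $x\in E$ with $0<|x|\le1$.

Its *cost* is $n/b$. Let $R$ be the lower triangular Cholesky factor of the matrix
$$S_{ij}=K\big(r_i,r_j,\langle y_i,y_j\rangle+\langle u_i,u_j\rangle\big)-K\big(r_i,r_j,\langle y_i,y_j\rangle\big)+\sigma^2\mathbf 1_{i=j}.$$
The *value* of the scheme is
$$\mathrm{val}=\mu(|x|)+\frac1{\sqrt b}\sum_i\langle x,\zeta_i\rangle\langle v_i,w_i\rangle,\qquad w_i=\sum_j(R^{-1})_{ij}\,\partial_tK\big(|x|,r_j,\langle x,y_j\rangle\big)\,u_j .$$

Terms with $u_j=0$ are zero. In the other terms $|\langle x,y_j\rangle|<|x|r_j$, so the derivative exists. Let $K_P$ be the partial sum of $K$ up to degree $P$. We write $\mathrm{val}_P$ for the value obtained by using $\partial_tK_P$ in $w_i$, with $S$ unchanged.

**The algorithm of a scheme.** Let $M=\lfloor(d-\dim E)/b\rfloor$. Regard $\mathbb R^b\otimes\mathbb R^M$ as a coordinate subspace of $\mathbb R^d$, and let $o_1,\dots,o_M$ be the canonical basis of $\mathbb R^M$. The algorithm builds a linear map $\iota:E\to\mathbb R^d$. On the orthogonal complement of the $\zeta_i$, this map is a fixed isometry into the remaining coordinates. For $i=1,\dots,n$:

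1. Evaluate the $M$ offspring $\iota y_i+u_i\otimes o_c$, projected onto the unit ball.
2. Subtract their posterior mean from the $M$ answers. Multiply by the inverse square root of their posterior covariance, and call the result $\mathbf g_i\in\mathbb R^M$.
3. Set $\iota\zeta_i=v_i\otimes\mathbf g_i/\sqrt M$.

The output is $\iota x$, projected onto the ball. The algorithm uses at most $(n/b)d$ evaluations and $O(d^3)$ operations of dense linear algebra.

**Theorem 4.2** (Planning can be done in advance)**.** *For every isotropic prior and every $\sigma>0$,*
$$\lim_{d\to\infty}V_d(N)=\sup\{\mathrm{val}:\text{ schemes of cost less than }\alpha\}.$$
*The algorithm of each scheme attains its value as $d\to\infty$.*

The proof uses Lemmas 4.3 and 4.4 below, and two notions.

First, a sequence of operators is *negligible* if it is the sum of one of rank $o(d)$ and one of operator norm $o(1)$. Negligibility is preserved by sums, and by products with bounded or negligible operators. Operators with $\|\cdot\|=o(\sqrt d)$ are negligible. The converse holds for bounded operators of rank $O(d)$.

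Second, given a subspace $U$, let $\Phi^\circ(p)$ be $\Phi(p)$ minus its orthogonal projection on the tensors over $U$. Let $p=y+u$ and $p'=y'+u'$. For $x,y,y'\in U$ with $|x|=r$, and $u,u',v\perp U$, we have
$$\begin{aligned}\langle\Phi^\circ(p),\Phi^\circ(p')\rangle&=K(|p|,|p'|,\langle p,p'\rangle)-K(|p|,|p'|,\langle y,y'\rangle),\\ \langle\Phi^\circ(p),T(x)v\rangle&=\partial_tK_P(r,|p|,\langle x,y\rangle)\,\langle u,v\rangle.\end{aligned} \tag{8}$$
In particular $S\succeq\sigma^2I$.

*Proof of Theorem 4.2.* Attainment is Lemma 4.4. For the upper bound, apply Lemma 2.2 to any sequence of algorithms. We turn a typical run into a scheme of width $d$.

**Step 1: removing future directions.** Put $\Delta_{-1}=x_0$. By Lemma 2.2(a), the sum of $\langle p_i,\Delta_l\rangle^2$ over the points evaluated before stage $l$ is $o(d)$.

Add $L+1$ dimensions to $\mathbb R^d$, and let $\delta_d\to0$ slowly. Normalize each $\Delta_l$ of length at least $\delta_d$. Replace each of the others by a new coordinate vector. The resulting vectors are asymptotically orthonormal. Orthonormalize them into $\eta_{-1},\dots,\eta_{L-1}$, and call their span $U$. Then $U^\perp\cong\mathbb R^d$.

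For $p_i$ in stage $l$, let $u_i$ be its projection on $U^\perp$, and put
$$y_i=\sum_{j\le l}\langle p_i,\eta_j\rangle\eta_j .$$
Let $x$ be $\sum_l|\Delta_l|\eta_l$, rescaled to norm $r$. Then
$$\sum_i|p_i-y_i-u_i|^2=o(d),\qquad|x-X|=o(1).$$

Keep only the $n=(L-2)\lambda$ points of the stages $l<L-2$. Define $w_i$ from these data as in Definition 4.1, using $K_P$. Let $e_i^\circ$ be the Gram–Schmidt orthonormalization of the vectors $\Phi^\circ(y_i+u_i)+\sigma\nu_i$. By (8), $w_i$ is the projection of $T(x)^*e_i^\circ$ on $U^\perp$.

Call $|w_i|^2/d$ the *mass* of $i$. It is at most $C_0/d$, for a constant $C_0$ independent of $m$ and $d$. By Lemma 4.3, the total mass $a_l'$ of stage $l$ equals $a_l+o(1)$. It is at most $C_0/m$.

**Step 2: making each direction available in time.** Points of stage $l$ may involve $\eta_l$, so $\eta_l$ must be built from earlier stages. Let $l_0$ be the first index with $\sum_{j<l_0}a_j'\ge C_0/m$, or $L-2$ if there is none. For $l_0\le l<L-2$,
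$$\sum_{j=l_0}^la_j'\le\sum_{j<l}a_j' .$$
Take the longest initial segment of the indices before stage $l$ whose mass is at most the left-hand side. These segments increase with $l$. Their successive differences $I_l$ are disjoint, precede stage $l$, and have mass $a_l+o(1)$.

Embed $U$ isometrically in a space $E$ as follows. When $I_l$ is defined and has positive mass, send $\eta_l$ to the unit vector along $\sum_{i\in I_l}|w_i|\zeta_i$. Send the other $\eta_l$ to orthonormal vectors orthogonal to all the $\zeta_i$. Choose $v_i$ along $w_i$.

Each $y_i$ is now orthogonal to $\zeta_i,\dots,\zeta_n$. We have thus obtained a scheme of cost at most $(L-2)/m<\alpha$. Its truncated value is
$$\mathrm{val}_P=\mu(r)+\sum_{l_0\le l<L-2}|\Delta_l|\sqrt{a_l}+o(1).$$

**Step 3: conclusion.** By Cauchy–Schwarz, the omitted terms $l<l_0$ sum to at most $\sqrt{2C_0/m}+o(1)$. By Lemma 4.4, $\mathrm{val}_P\le\mathrm{val}+\sqrt\alpha\,\varepsilon$. Lemma 2.2(c) therefore bounds $\limsup_dV_d(N)$ by the supremum in the theorem plus $O(\varepsilon)+C/\sqrt m$. Let $m\to\infty$, and then $\varepsilon\to0$. □

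**Lemma 4.3.** *Let $U$ have bounded dimension. Consider $O(d)$ pairs of points $p_i,p_i'$ in the unit ball with $\sum_i|p_i-p_i'|^2=o(d)$. Let $A$ and $A^\circ$ have columns $\Phi(p_i)+\sigma\nu_i$ and $\Phi^\circ(p_i')+\sigma\nu_i$. Then $A-A^\circ$ is negligible. So is the difference of the projections $\Pi$ and $\Pi^\circ$ onto their ranges.*

*Proof.* By uniform continuity, $\sum_i|\Phi(p_i)-\Phi(p_i')|^2=o(d)$.

The vectors $\Phi(p)-\Phi^\circ(p)$ form a totally bounded set whose covering numbers do not depend on $d$. So, for each $\delta>0$, the operator with columns $\Phi(p_i')-\Phi^\circ(p_i')$ is within Hilbert–Schmidt distance $\delta\sqrt d$ of an operator of bounded rank. This proves the first claim.

The noise coordinates ensure that the pseudo-inverse $A^+$ has operator norm at most $1/\sigma$. Therefore
$$(I-\Pi^\circ)\Pi=(I-\Pi^\circ)(A-A^\circ)A^+$$
is negligible. By symmetry, so is $\Pi^\circ(I-\Pi)$. Their difference is $\Pi-\Pi^\circ$. □

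**Lemma 4.4.** *The expected fitness of the algorithm of a scheme converges to $\mathrm{val}$. Moreover, $|\mathrm{val}-\mathrm{val}_P|\le t_P\sqrt{n/b}$.*

*Proof.* **Step 1: integration by parts.** Let $A_i$ have as columns the $M$ vectors measured in generation $i$. Let $\tilde A_i$ be its component orthogonal to all earlier generations, and put $Q_i=\tilde A_i(\tilde A_i^*\tilde A_i)^{-1/2}$.

The coordinates of $\mathbf g_i$ are the values of $G$ on the columns of the isometry $Q_i$. So the $\mathbf g_i$ are independent standard Gaussian vectors, and $h=\sum_iQ_i\mathbf g_i/\sqrt d$. The operator $Q_i$ depends only on $\mathbf g_1,\dots,\mathbf g_{i-1}$, while $\iota x$ is affine in the $\mathbf g_i$. Taking $r=|x|$, Gaussian integration by parts gives
$$\mathbb E\langle h,\varphi(\iota x)\rangle=\sum_i\frac{\langle x,\zeta_i\rangle}{\sqrt{dM}}\;\mathbb E\sum_{c\le M}\big\langle Q_io_c,\;T(\iota x)(v_i\otimes o_c)\big\rangle. \tag{9}$$

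**Step 2: an ideal configuration.** By the law of large numbers, $\iota$ is within $o(1)$ of an isometry $\iota'$. Let $U$ be the range of $\iota'$. Add $\dim E$ dimensions to $\mathbb R^d$. Let $\jmath$ be the isometry that moves the $U$-component of a vector into these new dimensions and keeps the rest. The range of $\jmath$ is orthogonal to $U$. For $|u|\le1$,
$$\sum_c|\jmath(u\otimes o_c)-u\otimes o_c|^2\le2\dim E .$$
So Lemma 4.3 applies to the actual offspring and the points $\iota'y_i+\jmath(u_i\otimes o_c)$.

By (8), the ideal columns have Gram matrix $S\otimes I_M$. Let $Q_i^\circ$ be their block orthonormalization. Lemma 4.3 shows that $\tilde A_i-R_{ii}Q_i^\circ$ is negligible. Hence all but $o(d)$ eigenvalues of $\tilde A_i^*\tilde A_i$ equal $R_{ii}^2+o(1)$. It follows that $Q_i-Q_i^\circ$ is negligible.

**Step 3: the limit.** The inner sum in (9) is the trace of a product of two operators of rank $O(d)$. Their operator norms have bounded moments. We may thus replace both by their ideal versions, with an error $o(d)$ in expectation. By (8), the ideal sum is $M\langle v_i,w_i\rangle$, computed with $K_P$. So (9) tends to $\mathrm{val}_P-\mu(|x|)$.

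By (1), every limit point of the expected fitness lies within $t_P\sqrt{n/b}$ of $\mathrm{val}_P$. This holds for every $P$, and $\mathrm{val}_P\to\mathrm{val}$. Both claims follow. □

## 5 Applications

### 5.1 Application to expensive optimization

Budgets such as $N=d+4$, used in [3], correspond to $\alpha=1$. Up to this budget, the variational problem has a closed form.

**Corollary 5.1.** *For $\alpha\le1$, we have $v(\alpha,s)=\sqrt{\alpha\,(\xi(s)-\xi(0))}$.*

*Proof.* The integrand in (4) is $\sqrt{(\xi\circ q)'}$. Apply Cauchy–Schwarz. Equality holds when $\xi(q(t))$ increases linearly from $\xi(0)$ to $\xi(s)$. □

Consider the centered squared-exponential field with unit variance and length scale $\ell$. For $\alpha\le1$, the optimal expected fitness is
$$(1+o(1))\sqrt{N\,(1-e^{-1/\ell^2})}.$$
Random search obtains at most $\sqrt{2\ln N}$.

The sphere function $f(x)=|\theta|^2-|x-\theta|^2$, with $\theta\sim\mathcal N(0,I/d)$, is also factorized. For $\alpha\le1$, the optimal mean squared distance to $\theta$ tends to $1-\alpha$. In both examples, ranks suffice to reach the optimal value.

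### 5.2 Application to quadratic functions

Fix $\kappa>1$, and put $\chi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\gamma=1-\chi^2$. Consider
$$f(x)=\langle\theta,x\rangle-\tfrac12x^{\mathsf T}Hx,\qquad H=(\chi+\chi^{-1})I-W.$$
Here $\theta\sim\mathcal N(0,\gamma I/d)$, and $W$ is an independent GOE matrix with off-diagonal variance $1/d$.

The spectrum of $W$ converges to the semicircle law on $[-2,2]$, edges included. Hence the condition number of $H$ tends to $\kappa$, the maximizer has norm tending to $\chi<1$, and $\max f\to\gamma\chi/2$. The prior is factorized, with
$$\rho=1,\qquad\xi(t)=\gamma t+t^2/2,\qquad\mu(r)=-(\chi+\chi^{-1})r^2/2 .$$

**Theorem 5.2** (Optimal derivative-free rate)**.** *Let $\beta>0$ solve $(e^\beta-1)/\beta=\chi^{-2}$. There are constants $c,c'>0$, depending only on $\kappa$, such that for all $\alpha>0$,*
$$c\,e^{-\beta\alpha}\le\gamma\chi/2-V(\alpha)\le c'e^{-\beta\alpha}.$$

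*Proof.* In this proof, constants depend only on $\kappa$.

**Step 1: the loss of a schedule.** Since $\mu$ is decreasing, the best radius for a schedule $q$ is given by $r^2=q(\alpha)$. Put $Q(t)=\gamma+q(t)$ for $t\ge0$, and $Q(t)=0$ for $t<0$. Define
$$a(t)=Q(t)-Q(t-1),\qquad\delta=\sqrt{q'}-\chi\sqrt a,\qquad j=q(\alpha)-\int_0^\alpha q'\ge0 .$$
We have $2\chi\sqrt{q'a}=q'+\chi^2a-\delta^2$ and $\int_0^\alpha a=\int_{\alpha-1}^\alpha Q$. So the gap between $\gamma\chi/2$ and the value of the schedule is
$$\mathcal L=\frac\chi2\int_{\alpha-1}^\alpha\big(Q(\alpha)-Q(t)\big)\,dt+\frac1{2\chi}\Big(j+\int_0^\alpha\delta^2\Big). \tag{10}$$

**Step 2: a conserved quantity.** On $[0,1]$, let $\omega(u)=\chi^2(e^{\beta(1-u)}-1)/\beta$. Then $\omega(0)=1$ and $\omega'=-\chi^2-\beta\omega$. Moreover, $\omega(u)$ is comparable to $1-u$. Put
$$F(t)=e^{\beta t}\int_{(t-1,t]}\omega(t-u)\,dQ(u).$$
Then $F(0)\ge\gamma$, and for $t>0$,
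$$dF=e^{\beta t}\,(dq-\chi^2a\,dt).$$
The first term of (10) is comparable to $e^{-\beta\alpha}F(\alpha)$.

**Step 3: the upper bound.** Solve the delay equation $q'=\chi^2a$ with $q(0)=0$. The solution is nondecreasing. It satisfies $q\le\chi^2(\gamma+q)$, so $q\le\chi^2$ and the schedule is admissible. Here $\delta=j=0$ and $F\equiv\gamma$. Thus $\mathcal L\le c'e^{-\beta\alpha}$.

**Step 4: the lower bound.** For any schedule, let $F^*=\sup_{t\le\alpha}F(t)$. Using $F(t)$ and $F(t-\frac12)$, we get $a(t)\le Ce^{-\beta t}F^*$. Also,
$$dF\ge-2\chi e^{\beta t}|\delta|\sqrt a\,dt .$$
Integrate up to $\alpha$, and apply Cauchy–Schwarz and (10). This gives
$$F^*\le Ce^{\beta\alpha}\mathcal L+C\sqrt{F^*e^{\beta\alpha}\mathcal L}.$$
Hence $\gamma\le F^*\le C'e^{\beta\alpha}\mathcal L$. □

So, letting $d\to\infty$ and then $\varepsilon\to0$, accuracy $\varepsilon$ takes $(1+o(1))\,d\ln(1/\varepsilon)/\beta$ evaluations. As $\kappa\to\infty$, we have $\beta\sim8/\sqrt\kappa$, and the count becomes
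$$\tfrac18\,d\sqrt\kappa\,\ln(1/\varepsilon).$$

Conjugate gradients, at $d$ evaluations per gradient, guarantee the exponent $2\ln(1/\chi)\sim4/\sqrt\kappa$. This is smaller than $\beta$ for every $\kappa$, and asymptotically half of it. The same factor two appears in Young's theory of over-relaxation for consistently ordered matrices [21]. Theorem 5.2 shows that on this prior ranks suffice to gain it, and that no algorithm gains more.

## 6 Conclusion

For budgets proportional to a large dimension, we have determined the value of the optimal algorithm of [3] and attained it by simple means. Table 1 summarizes the results.

| Evaluations | Prior | Limit of the optimal value | Attained by |
|---|---|---|---|
| $o(d)$ | isotropic | $\max\mu$, by (1) | no evaluation at all |
| $\alpha d$, exact | factorized | Theorem 3.1 | a rank-based evolution strategy |
| $\alpha d$, exact | quadratic | loss of order $e^{-\beta\alpha}$ | the same strategy |
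| $\alpha d$, noisy | isotropic | Theorem 4.2 | a scheme fixed in advance |

Table 1: The size of high-dimensional lunches.

The algorithms derived from Bellman's recursion keep the whole archive and plan again after every evaluation. In our regime, planning once is enough. For factorized priors and exact evaluations, the model and the fitness values can be dropped as well, and only the previous steps are remembered.

Three problems remain open. Exact evaluations of non-factorized priors are not covered, because Lemma 4.3 needs noise. The design problem of Theorem 4.2 is not solved in closed form. Finally, we give no rate for the convergence in $d$.
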